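# Min-Free Annotations for Optimal Verification of Distinct Elements in Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the cost of verifying the exact number of distinct elements in an insertion stream with the help of an untrusted online prover. For streams of length $O(n)$ over $n$ items, this cost was known to lie between $\Omega(\sqrt n)$ and $\tilde O(n^{2/3})$. We attain $\tilde O(\sqrt n)$, together with the entire optimal trade-off between annotation and space. The prover steers a family of counters by a policy obtained from an exponential potential, and the verifier checks the outcome with additions and multiplications only. The same approach gives cost $\tilde O(n^{3/5})$ for general frequency-based functions and the optimal $\tilde O(\sqrt n)$ for multiset inclusion.

## I. INTRODUCTION

Counting distinct elements is a basic task on data streams, and an exact count requires memory linear in the number $n$ of possible items. A client with little memory can outsource the count to a cloud server that sees the same stream. However, the server may be faulty or dishonest, and the client cannot repeat the computation.

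Annotated data streams [1] address this issue. A prover adds messages to the stream, and a small-space verifier uses them to obtain the answer or to reject. The verifier never speaks, and there are no shared coins or cryptographic assumptions. For the second frequency moment, annotation and space $\tilde\Theta(\sqrt n)$ are necessary and sufficient [1].

The number $F_0$ of distinct elements is less well understood. For streams of length $O(n)$, the work that introduced the model gave a lower bound $\Omega(\sqrt n)$ and an online scheme of cost $O(n^{2/3}\log^{4/3}n)$. Ghosh [2] improved the latter to $O(n^{2/3}\log n)$. Lower costs are known with a trusted public random string [3] or with interaction [4]. Without these resources, the exponent $2/3$ has to our knowledge stood since 2009, even for insertion streams and for provers that know the stream in advance.

The difficulty is one of arithmetic. The verifier's sketches support addition and a limited number of multiplications, whereas $F_0$ is a sum of minima. Suh, Jang, Teranishi, and Tanaka [5] faced the same restriction under homomorphic encryption. Building on [6], they avoided approximating the minimum in value iteration: they regularized it by relative entropy and exponentiated the value function, which yields a linear recursion.

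This paper makes four contributions, the last of which carries the exponentiation to stream verification:

- We formulate the prover's task as a control problem whose exponentiated objective obeys a linear inequality. One short message per block of the stream then steers the counters of all items at once.
- We verify $F_0$ on insertion streams of length $m$ with space $\tilde O(v)$ and annotation $\tilde O((n+m)/v)$, for every $v\le n$. For $m=\Theta(n)$, this is optimal up to logarithmic factors.
- We lower the exponent from $2/3$ to $3/5$ for general frequency-based functions, with deletions allowed.
- We verify multiset inclusion at cost $\tilde O(\sqrt{n+m})$ by exponentiating the frequencies themselves.

The first two schemes place annotations between tokens. The online model of [1] permits this, although the scheme of [2] does not need it. The last scheme uses a single message after the stream.

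Several ingredients have precedents. Steering by an exponential potential is the method of Spencer [7] and Raghavan [8]. Our polynomials in subsampled counts adapt the probabilistic polynomials for OR [9] and for symmetric functions [10]. The closest earlier scheme, by Gur and Raz [3], uses probabilistic polynomials with trusted coins. Checking a hash function chosen by the prover appears in [11], and the multiset fingerprints of Section III-D are classical; see [12].

*Notation:* We write $[n]=\{1,\dots,n\}$ and $N=n+m$. The symbol $\tilde O$ hides powers of $\log N$, and $\mathbb F_q$ is the field with $q$ elements.

## II. Preliminaries

### A. Annotated Data Streams - Sum-Check

A stream is a sequence of at most $m\ge2$ tokens $(i,\pm1)$, $i\in[n]$, followed by an end marker. Both $n$ and $m$ are known. The frequency $f_i$ is the sum of the signs of the tokens for item $i$, and the activity $A_i$ is their number. In an *insertion stream*, all signs are positive and $A_i=f_i$.

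A *scheme* consists of a deterministic prover, who may write an annotation after each token and at the end, and a one-pass verifier with private coins. It is *online* if each honest annotation depends only on the preceding tokens, and *prescient* if it may depend on the whole stream. We require two properties for every stream:

- With the honest annotation, the verifier always outputs the correct answer.
- With any annotation, the verifier outputs a wrong answer with probability at most $1/3$. It is allowed to reject instead.

The *cost* is the honest annotation length plus the verifier's space, in bits. Running time is not charged.

We use the following standard tool [13], [1]. By adding items that never occur, we may assume $n=hv$ for integers $h$ and $v$.

**Lemma 1.** *Let $c_1,\dots,c_n\in\mathbb Z^k$ be built from zero by additive updates that do not depend on the verifier's coins. Let $G$ be a $k$-variate polynomial of total degree at most $d\ge1$ over $\mathbb F_q$, where $q\ge100dh$ is prime. Then $\sum_iG(c_i)\bmod q$ can be verified with error probability at most $1/100$, using a final message of $O(dh\log q)$ bits and space $O(kv\log q)$, apart from the space needed to evaluate $G$.*

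*Proof:* Identify $[n]$ with $[h]\times[v]$. For $j\in[v]$, let $\tilde c_j(s)$ be the vector of polynomials of degree less than $h$ with $\tilde c_j(a)=c_{(a,j)}$ for $a\in[h]$. The verifier draws a uniform $r\in\mathbb F_q$ and maintains every $\tilde c_j(r)$, which is linear in the updates.

The prover sends the coefficients of $Q(s)=\sum_jG(\tilde c_j(s))$. While reading them, the verifier accumulates the value at $r$ and the sum of the values on $[h]$. It outputs the latter if the former equals $\sum_jG(\tilde c_j(r))$. A different polynomial of degree less than $dh$ passes with probability at most $dh/q$. ∎

A sum over the integers is obtained by taking $q$ larger than twice a bound on its absolute value.

In particular, a sorted list of $p$ claimed frequencies $\hat f_i\in[-m,m]$ can be checked after the stream at cost $\tilde O(p+\sqrt n)$. The verifier tests $\sum_i\chi_i(f_i-\hat f_i)^2=0$, where $\chi$ is the indicator vector of the list. We call this a *list check*.

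### B. Frequency-Based Functions

A *frequency-based function* has the form $\sum_i g(f_i)$. We assume that $g$ is integer-valued, bounded by $N^{O(1)}$, computable in polylogarithmic space, and zero outside $[-m,m]$. For insertion streams, the main example is
$$F_0=\sum\nolimits_i\min(f_i,1).$$
For *multiset inclusion*, the elements of $Y$ arrive with sign $+1$ and those of $X$ with sign $-1$, in any order. Then $X\subseteq Y$ exactly when $\min_if_i\ge0$.

Both problems inherit a lower bound. A Merlin–Arthur communication protocol for disjointness of subsets of $[n]$, with $a\ge1$ proof bits and $s$ communicated bits, must have $as=\Omega(n)$ [14], [1]. Sets $X,Y$ are disjoint exactly when $|X\cup Y|=|X|+|Y|$, and also exactly when $X\subseteq[n]\setminus Y$. Two players can simulate a scheme by passing $|X|$ and the verifier's memory. Hence, for $m=\Omega(n)$, even prescient schemes for these problems satisfy
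$$(\text{annotation}+1)\cdot(\text{space}+\log n)=\Omega(n).\tag{1}$$

Lemma 1 does not reach this bound directly, since a polynomial equal to $\min(f,1)$ on $\{0,\dots,\tau\}$ has degree at least $\tau$. The schemes of [1], [2] treat the $O(n/\tau)$ items of frequency above $\tau$ separately and pay $\tilde O(\sqrt{n\tau})$ for the rest. Balancing the two terms gives $n^{2/3}$. We therefore change the quantities that the verifier sketches.

## III. Main Results: Min-Free Stream Verification

We first construct counters that the prover can steer, and then use them to verify $F_0$ and general frequency-based functions. Section III-D applies the exponential transformation on the verifier's side.

### A. Regularized Steering and Sketch-Friendly Counters

Let $L=\lceil\log_2m\rceil$ and $\mathcal U=\{0,\dots,2^L-1\}$. Each item $i$ has a vector of counters $c_i=(c_{i,0},\dots,c_{i,L})$, initially zero.

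The stream is cut into blocks of $v$ tokens, the last of which may be shorter. The verifier buffers a block, and the prover then announces one action $u\in\mathcal U$. If the block changes $f_i$ by $w_i$, the counters are updated by
$$c_{i,\ell}\leftarrow c_{i,\ell}+\left\lfloor\frac{w_i+(u\bmod2^\ell)}{2^\ell}\right\rfloor,\qquad \ell=0,\dots,L.\tag{2}$$

The increment vanishes when $w_i=0$. Thus, the verifier can pass all increments to the sketches of Lemma 1 without storing the counters. Whatever actions are announced,
$$c_{i,0}=f_i,\qquad |c_{i,\ell}|\le A_i.\tag{3}$$

The prover wants to keep every $c_{i,\ell}$ near $2^{-\ell}f_i$. Let the state $x$ consist of the current counters, frequencies, and activities. Once the block is known, the next state is a deterministic function $F(x,u)$.

Fix $\lambda\ge1$. For each of the $J=2n(L+1)$ triples $j=(i,\ell,\sigma)$ with $\sigma=\pm1$, define the excess error
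$$\rho_j(x)=\sigma\,(c_{i,\ell}-2^{-\ell}f_i)-2^{-\ell}A_i/\lambda.$$
The quantity to be controlled is $\max_j\rho_j(x)$. We regularize this maximum by the relative entropy from the uniform distribution on the triples:
$$V(x)=\max_\pi\sum_j\pi_j\big(\rho_j(x)-\lambda\ln(J\pi_j)\big)=\lambda\ln\Big(\frac1J\sum_je^{\rho_j(x)/\lambda}\Big).$$
Here $\pi$ ranges over probability distributions, and the equality is the Gibbs variational formula. The exponential transformation gives
$$z(x):=e^{V(x)/\lambda}=\frac1J\sum\nolimits_je^{\rho_j(x)/\lambda}.\tag{4}$$
This is the analogue of the desirability function in [5], with the sign reversed because a maximum is being regularized. It satisfies a linear inequality under the uniform default policy.

**Lemma 2.** *For every state $x$ and every block,*
$$\frac1{|\mathcal U|}\sum_{u\in\mathcal U}z(F(x,u))\le z(x).\tag{5}$$

*Proof:* Fix $j=(i,\ell,\sigma)$ and put $\mu=2^{-\ell}w_i$. Let $\phi=\mu-\lfloor\mu\rfloor$. For uniform $u$, the increment in (2) equals $\lfloor\mu\rfloor+1$ with probability $\phi$ and $\lfloor\mu\rfloor$ otherwise. Its difference $\xi$ from $\mu$ therefore satisfies
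$$|\xi|\le1,\qquad \mathbb E\xi=0,\qquad \mathbb E\xi^2=\phi(1-\phi)\le|\mu|.$$
The last step holds because $\phi(1-\phi)$ is at most the distance from $\mu$ to the nearest integer. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\,e^{\sigma\xi/\lambda}\le 1+|\mu|/\lambda^2\le e^{|\mu|/\lambda^2}.$$

The block increases $A_i$ by at least $|w_i|$, so
$$\rho_j(F(x,u))\le\rho_j(x)+\sigma\xi-|\mu|/\lambda.$$
Hence the $j$-th term of (4) does not increase in expectation. Summing over $j$ proves (5). ∎

The rounding errors of different items are strongly correlated, because they all come from the same $u$. This is harmless, since (4) is a sum, and it is why $L$ bits per block suffice.

**Lemma 3.** *Suppose that the prover always announces the least action minimizing $z(F(x,u))$. This policy is online, and at the end of every stream,*
$$|c_{i,\ell}-2^{-\ell}f_i|\le\lambda\ln J+2^{-\ell}A_i/\lambda\quad\text{for all } i,\ell.\tag{6}$$

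*Proof:* The policy depends only on the blocks already seen. Initially $z=1$, and by Lemma 2 the policy keeps $z\le1$. Thus $e^{\rho_j/\lambda}\le J$ for every $j$, which is (6). ∎

### B. Verified Counting of Distinct Elements

We now consider insertion streams. Set
$$\lambda=2,\qquad B=\lceil2\ln J\rceil,\qquad D=7B+6,$$
and define
$$P(y_0,\dots,y_L)=\prod_{\ell=0}^L\prod_{a=1}^D(a-y_\ell).\tag{7}$$

The scheme has three steps.

1. During the stream, the prover follows the policy of Lemma 3, and the verifier sketches the counters (2).
2. After the stream, they use Lemma 1 to verify the integers
$$S_1=\sum\nolimits_iP(c_i),\qquad S_2=\sum\nolimits_ic_{i,0}\,P(c_i)^2.$$
3. The verifier rejects unless $S_2=0$. Otherwise, it outputs $n-S_1/P(0)$.

The verifier cannot tell whether the prover followed the policy. The next lemma shows that testing $S_2$ is enough.

**Lemma 4.** *For arbitrary actions, $S_2=0$ implies $F_0=n-S_1/P(0)$. For the actions of Lemma 3, $S_2=0$.*

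*Proof:* If $f_i=0$, then $c_i=0$ by (3), and $P(c_i)=P(0)=(D!)^{L+1}$. Every term of $S_2$ is nonnegative, and $c_{i,0}=f_i$. Therefore, $S_2=0$ holds exactly when $P(c_i)=0$ for all $i$ with $f_i>0$. In that case $S_1=(n-F_0)P(0)$, which proves the first claim.

For the second claim, it suffices to find a counter in $[1,D]$ for each item with $f_i>0$. If $f_i<2B+2$, then $c_{i,0}=f_i$ is such a counter. Otherwise, there is $\ell\in\{0,\dots,L\}$ with
$$2B+2\le2^{-\ell}f_i<4B+4.$$
Since $A_i=f_i$ and $\lambda=2$, inequality (6) gives
$$1\le\tfrac12\,2^{-\ell}f_i-B\le c_{i,\ell}\le\tfrac32\,2^{-\ell}f_i+B<D.$$
The counter is an integer, so one factor of (7) vanishes. ∎

**Theorem 1.** *For every $1\le v\le n$, the number of distinct elements in an insertion stream has an online scheme with space $O(v\log^4N)$ and annotation $O((N/v)\log^5N)$. For $m=\Theta(n)$, this trade-off is optimal up to logarithmic factors, and the optimal cost is $\tilde\Theta(\sqrt n)$.*

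*Proof:* Completeness follows from Lemmas 1 and 4.

For soundness, fix any annotation. The counters then do not depend on the verifier's coins. By Lemma 1, a wrong value of $S_1$ or $S_2$ is accepted with probability at most $2/100$. If both values are right, Lemma 4 shows that the verifier rejects or outputs $F_0$.

The two polynomials have degree at most $2D(L+1)+1=O(\log^2N)$. By (3), each of their linear factors is at most $m+D$ in absolute value. Thus, a prime $q$ with $O(\log^3N)$ bits determines both integers.

With $k=L+1$, Lemma 1 uses space $O(v\log^4N)$ and annotation $O((n/v)\log^5N)$. The buffer takes $O(v\log N)$ bits, and the actions take at most $L\lceil m/v\rceil$ bits. Optimality follows from (1), and the cost bound from $v=\lceil\sqrt n\rceil$. ∎

A prescient prover achieves cost $\tilde O(\sqrt n)$ even for much longer streams. It first announces $O(\log n)$ hash functions from token positions to $\{0,1\}^{L+2}$, taken from a pairwise independent family. For each function and each $\ell$, a counter records the occurrences of $i$ whose hash begins with $\ell$ zeros.

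By the isolation lemma [15], a random function makes one of these counters equal to $1$ with probability at least $1/8$ whenever $f_i>0$. A union bound gives functions that serve all items. The tests of $S_1$ and $S_2$ then apply with $P=\prod(1-y)$, where $y$ ranges over all counters of an item.

### C. General Frequency-Based Functions

With a larger $\lambda$, the same counters give each frequency a representation by small digits.

**Theorem 2.** *For $m=O(n)$, with deletions allowed, every frequency-based function has an online scheme of cost $\tilde O(n^{3/5})$.*

*Proof:* Set $v=\lceil n^{3/5}\rceil$, $\tau=\lceil n^{2/5}\rceil$, and $\lambda=\sqrt\tau$. The prover follows Lemma 3.

*Corrections.* After the stream, the prover lists in increasing order the at most $m/\tau$ items with $A_i>\tau$. For each, it sends additive corrections that turn $c_{i,\ell}$ into $\lfloor2^{-\ell}f_i\rfloor$ for $\ell\ge1$. The verifier accepts only corrections of magnitude at most $2m$ and never changes $c_{i,0}$.

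*Digits.* Define
$$d_{i,\ell}=c_{i,\ell}-2c_{i,\ell+1}\quad(\ell<L),\qquad d_{i,L}=c_{i,L}.$$
These are linear in the counters, so Lemma 1 applies to them. For any actions and corrections, telescoping gives
$$\sum\nolimits_\ell2^\ell d_{i,\ell}=c_{i,0}=f_i.\tag{8}$$
For the honest prover, (6) and the corrections ensure $|c_{i,\ell}-2^{-\ell}f_i|\le E:=\lambda(\ln J+1)$ for all $i,\ell$. Since $|f_i|\le2^L$, every digit is at most $R:=\lceil3E\rceil$ in absolute value.

*Range test.* Let $p=\lceil\log_4J\rceil$. The verifier uses Lemma 1 over the integers to test
$$\sum\nolimits_{i,\ell}d_{i,\ell}^{2p}\le JR^{2p}.\tag{9}$$
The honest digits pass. Conversely, (9) implies $|d_{i,\ell}|\le2R$ for all $i,\ell$.

*Evaluation.* Take a sufficiently large prime $q=N^{O(1)}$. Let $G$ be the polynomial over $\mathbb F_q$, of degree at most $4R$ in each variable, that equals $g(\sum_\ell2^\ell y_\ell)$ on $\{-2R,\dots,2R\}^{L+1}$. Lagrange's formula evaluates $G$ in polylogarithmic space.

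By (8) and (9), we have $\sum_iG(d_i)\equiv\sum_ig(f_i)\pmod q$. A second use of Lemma 1 therefore gives the answer, after subtracting $g(0)$ for each padded item. The total error probability is at most $2/100$.

*Cost.* The space is $\tilde O(v)$. Since $G$ has total degree $\tilde O(\sqrt\tau)$, the annotation has length
$$\tilde O\big(m/v+m/\tau+(n/v)\sqrt\tau\big)=\tilde O(n^{3/5}).\qquad∎$$

The sketches do not depend on $g$, so $g$ may be chosen after the stream. In particular, a claimed maximum frequency is verified at the same cost by counting the items that attain it and those that exceed it.

### D. Multiset Inclusion

The condition $\min_if_i\ge0$ can be made min-free without steering. We exponentiate $f_i$ with the base $s-i$, where $s$ is an indeterminate. This base plays the role of $e^{-1/\lambda}$ in [5], and it vanishes at a different point for each item. For $C\subseteq[n]$, define
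$$z_C(s)=\prod\nolimits_{i\in C}(s-i)^{f_i}\in\mathbb F_q(s),\tag{10}$$
where $q\in[400N,800N]$ is prime.

Over disjoint sets $C$, a sum of these functions is a polynomial exactly when none of the sets contains a negative frequency. Indeed, if $f_i<0$, then only the term whose set contains $i$ has a pole at $i$, so this pole cannot cancel.

To keep the degree small, we need partitions that spread out every frequency vector. Let $v$ be the least power of two with $v\ge\sqrt N$, and let $K=\lceil2\log_2n\rceil+1$.

**Lemma 5.** *There are maps $\eta_1,\dots,\eta_K:[n]\to[v]$, described by $\tilde O(v)$ bits, with the following property. For all $B_1,\dots,B_K\subseteq[v]$ of size at most $v/2$, fewer than $2v$ items satisfy $\eta_k(i)\in B_k$ for every $k$.*

*Proof:* Draw the maps independently from a $2v$-wise independent family with descriptions of $O(v\log N)$ bits. For fixed sets $B_k$ and $2v$ fixed items, all memberships hold with probability at most $2^{-2vK}$. There are at most $2^{vK}n^{2v}$ choices of sets and items. The failure probability is thus at most $(n^22^{-K})^v<1$. ∎

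The maps do not depend on the stream, and the first valid description can be found beforehand by exhaustive search in space $\tilde O(v)$.

**Theorem 3.** *Multiset inclusion has a scheme of cost $\tilde O(\sqrt{n+m})$ whose only annotation follows the stream. For $m=\Theta(n)$, this is optimal up to logarithmic factors.*

*Proof:* If inclusion fails, the prover exhibits a negative frequency by a list check. It remains to certify that all frequencies are nonnegative.

The verifier draws $r$ uniformly from $\mathbb F_q\setminus[n]$. For each cell $C=\eta_k^{-1}(j)$, it maintains $z_C(r)$ and the mass $\sum_{i\in C}f_i$. A token $(i,\pm1)$ multiplies $K$ of the stored values by $(r-i)^{\pm1}$.

Call a cell *light* if its final mass is at most $2m/v$. Let $Z_k$ be the sum of $z_C$ over the light cells of $\eta_k$, and let $U$ be the set of items in no light cell. The verifier can compute each $Z_k(r)$ and enumerate $U$.

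The prover sends polynomials $Q_1,\dots,Q_K$ of degree at most $2m/v$, and nonnegative claimed frequencies for the items of $U$. The verifier tests $Q_k(r)=Z_k(r)$ for all $k$ and runs the list check on $U$.

Suppose that all $f_i\ge0$. Then each $Z_k$ is a polynomial of the allowed degree, so the honest prover passes. The masses in each partition sum to at most $m$, so fewer than $v/2$ of its cells are not light. Lemma 5 gives $|U|<2v$. The cost is therefore $\tilde O(m/v+v+\sqrt n)=\tilde O(\sqrt N)$.

Now suppose that some $f_i<0$. If $i\in U$, the list check accepts with probability at most $1/100$. Otherwise, some $Z_k$ has a pole at $i$, and
$$(Z_k-Q_k)\prod\nolimits_{a:f_a<0}(s-a)^{-f_a}$$
is a nonzero polynomial of degree at most $m+2m/v\le3m$. It vanishes at $r$ with probability at most $3m/(q-n)<1/100$. Optimality follows from (1). ∎

## IV. Numerical Example

We illustrate the role of $S_2$ on an instance that can be checked by hand. Let $n=3$, $m=8$, and $v=2$, and let the blocks of inserted items be $(1,2),(1,1),(1,1),(1,1)$. Then $f=(7,1,0)$ and $L=3$. For brevity we take $D=1$, since the soundness claim of Lemma 4 holds for every $D$.

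| Actions | $c_1$ | $c_2$ | $c_3$ | $S_1$ | $S_2$ | Outcome |
|---|---|---|---|---|---|---|
| $0,0,0,0$ | $(7,3,0,0)$ | $(1,0,0,0)$ | $0$ | $13$ | $1008$ | reject |
| $0,2,0,0$ | $(7,3,1,0)$ | $(1,0,0,0)$ | $0$ | $1$ | $0$ | $F_0=2$ |

In the first row, item $1$ has no counter equal to $1$. It contributes $P(c_1)=12$, which corrupts $S_1$, but the same value makes $S_2=7\cdot12^2$ positive. In the second row, one changed action removes this contribution, and the output is $3-1=2$.

## V. Conclusion

We showed that the distinct elements of an insertion stream of linear length can be verified online at cost $\tilde\Theta(\sqrt n)$. Regularizing and exponentiating the worst-case rounding error lets a deterministic prover steer all counters with few bits, and a sum of squares certifies the result. Exponentiating the frequencies gives the same optimal cost for multiset inclusion.

For general frequency-based functions, including the maximum frequency and $F_0$ with deletions, a gap between $n^{1/2}$ and $n^{3/5}$ remains. It is also open whether $F_0$ admits cost $\tilde O(\sqrt n)$ when all annotation must follow the stream.
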